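\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bk}{\bar\kappa}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title[Backtracking both curvature constants]{Backtracking both curvature constants: sharp averaged rates under local strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear rate of Calatroni and Chambolle for FISTA with backtracking averages local Lipschitz estimates, but relies on a known, global strong convexity modulus. We show that the modulus can be made local too, need not be known, and enters the exponent with a constant arbitrarily close to the optimal one. Together with a matching lower bound, this determines, with its leading constant, the complexity of ill-conditioned problems whose upper and lower curvatures both depend on the distance to the minimiser.
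\end{abstract}

\maketitle

\section{Introduction}

Accelerated forward-backward methods, which go back to Nesterov \cite{Nes13} and to Beck and Teboulle \cite{BT}, are the standard tool for the composite problem
\begin{equation}\label{prob}
\min_{x\in\X}\ \{F(x)=f(x)+g(x)\},
\end{equation}
where $f$ is convex and smooth and $g$ is convex with a computable proximal map. If $\nabla f$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex, they reduce the objective gap roughly like $\exp(-cN\sqrt{\mu/L})$ in $N$ iterations. For small $\mu/L$, the strongly convex form of FISTA \cite{CP} has $c=1$ and the method of Ushiyama \cite{Ush} has $c=\sqrt2$. The triple momentum method \cite{VFL}, ITEM \cite{TD} and their recent proximal versions \cite{UBDT} have $c=2$ for the squared distance to the minimiser. Drori and Taylor \cite{DT} proved that $c=2$ is optimal.

Global constants can be very pessimistic. Following Scheinberg, Goldfarb and Bai \cite{SGB}, Calatroni and Chambolle \cite{CC} let a backtracked Lipschitz estimate $L_n$ move in both directions, and replaced $N\sqrt{\mu/L}$ by $\sum_n\sqrt{\mu/L_n}$, with $c=1$. Only one of the two curvatures is local in their theorem. The modulus $\mu$ is global and is an input of the algorithm, and they close by asking for a method that adapts to local convexity as well. The obstacle is that the inequality to be tested involves the unknown minimiser. Restarts remove the input \cite{Nes13,ACDLR}, but the resulting bounds still feature a global modulus and have a smaller $c$.

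\subsection*{Contribution}
We analyse a forward-backward method which backtracks both constants, in both directions. For any fixed $\eps\in(0,1/16]$, Theorem \ref{main} gives the rate
\[
\exp\Big(-(2-9\eps)\sum_{n=1}^N\sqrt{\min\{\mu_n/L_n,\,1/2\}}\Big).
\]
Here $\mu_n$ is the smallest secant modulus of $f$ met \emph{recently} along the trajectory: a modulus $\hat\mu$ is forgotten after $O_\eps(\sqrt{L/\hat\mu})$ accepted steps. The index $n$ counts gradient evaluations, rejected trials included. No global strong convexity is assumed. When it does hold, the gain in the exponent over any bound written with the global modulus can be arbitrarily large.

We then show that this joint average is the right quantity. Suppose that $f$ is $\mu(r)$-strongly convex and $L(r)$-smooth within distance $r$ of the minimiser, that $L(r)/\mu(r)\ge\eps^{-2}$, and that the global condition number is $\bk$. Theorem \ref{minimax} states that the number of gradients which a span method needs to go from distance $1$ to distance $\delta$ is
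\[
(1+O(\eps))\int_\delta^1\sqrt{\frac{L(r)}{\mu(r)}}\,\frac{dr}{r}+O_\eps\big(\sqrt{\bk}\log\bk\big).
\]
Our method attains this without knowing either profile.

These are results on the linear rate. The $O(1/k^2)$ part of the theorem in \cite{CC} is not improved, the constants depending on $\eps$ are large, and we make no claim about practical performance.

\subsection*{Organisation of the paper}
Section \ref{s2} fixes the notation. Section \ref{s3} recalls the theorem of \cite{CC} and introduces our basic step. Section \ref{s4} contains the backtracking strategy and the convergence theorem, and Section \ref{s5} the matching complexity bounds. Section \ref{s6} lists some open questions. Two elementary lemmas are proved in the appendix.

\subsection*{Remark}
The closest work is the recent preprint of Kuruzov, Vyguzov, Dorofeev and Gasnikov \cite{KVDG}. Their method also adapts to both curvatures. Up to initialisation terms, its cost is at most a constant times $\sum_j(1+\sqrt{L_j/\mu_j})$, summed over dyadic levels of the objective, and they prove a lower bound of the same order for regular classes. They need only a growth condition, which is weaker than our hypothesis, but their bounds match only up to constant factors; for instance, their curvature estimate is guaranteed to reach $1/12800$ of the local modulus. What is new here, to our knowledge, is the rate averaged along the trajectory in both curvatures with the optimal constant, and the lower bound that identifies this constant for non-constant profiles.

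Several ingredients are borrowed. Our step is a variable-step relative of Prox-ITEM \cite{UBDT}, and our energy is of the type used in \cite{TD,Ush}. Using smoothness only between computed points, so that it can be tested, is an idea of Park and Ryu \cite{PR}. Lowering the modulus when a predicted decay fails is due to Nesterov \cite{Nes13}. Aggregated affine minorants and a slowly recovering modulus appear in \cite{KVDG}. The hard instance is a non-uniform version of that in \cite{DT}.

\section{Preliminaries and notation}\label{s2}

Throughout, $\X$ is a real Hilbert space, $f:\X\to\R$ is convex and differentiable, $g:\X\to\R\cup\{+\infty\}$ is proper, convex and l.s.c., and $x^*$ is a minimiser of \eqref{prob}. We write $F^*=F(x^*)$, $\Ball(x,r)$ for closed balls, and
\[
D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle .
\]
Since $-\nabla f(x^*)\in\partial g(x^*)$, we have
\begin{equation}\label{growth}
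F(x)-F^*\ge D_f(x,x^*)\qquad\text{for all }x\in\X .
\end{equation}
For $x\in\operatorname{dom}g$, a continuous affine function $\ell\le F$ and $m>0$, define the computable \emph{residual}
\[
G_m(x,\ell)=2\|\nabla\ell\|+\sqrt{2m\,(F(x)-\ell(x))}.
\]
It is non-decreasing in $m$, and $G_{sm}\le\sqrt s\,G_m$ for $s\ge1$. By Lemma \ref{A1}, it controls the error whenever $m$ is a valid growth modulus at $x$. Constants in $O(\cdot)$ are absolute, and those in $O_\eps(\cdot)$ depend only on $\eps$.

\subsection*{Remark}
In \cite{CC}, $f$ and $g$ have known moduli $\mu_f$ and $\mu_g$, and $\mu=\mu_f+\mu_g$. In that situation we move $\frac{\mu_g}2\|\cdot\|^2$ from $g$ to $f$. Then $f$ is $\mu$-strongly convex, and the ratio $\mu/(L_i+\mu_g)$ of \cite{CC} becomes $\mu/L_i$. If Algorithm \ref{alg} is started with $m_1=\mu<L_1$, its modulus never falls below $\mu$ (Lemma \ref{pass}), so its subproblems remain proximal steps for the original $g$.

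\section{A general accelerated forward-backward step}\label{s3}

The result to be improved is the following. We state it for the initialisation $t_1=1$.

\begin{theorem}[\cite{CC}]\label{old}
Let $\nabla f$ be Lipschitz and let $\mu_f,\mu_g$ be known. If $L_1,L_2,\dots$ are the accepted estimates, the iterates of GFISTA with backtracking satisfy
\[
F(x^k)-F^*\le\min\Big\{\frac{4\bar L_k}{k^2},\,(L_1-\mu_f)(1-s_k)^{k-1}\Big\}\frac{\|x^0-x^*\|^2}{2},
\]
where $\bar L_k^{-1/2}=\frac1k\sum_{i=1}^k(L_i-\mu_f)^{-1/2}$ and $s_k=\frac1{k-1}\sum_{i=2}^k\sqrt{\mu/(L_i+\mu_g)}$.
\end{theorem}

Our step uses a guess $m>0$ for the modulus, a state $(A,x,z)$ with $A\ge0$, and two step sizes $0\le\sigma\le\lambda\le1/m$ with $\lambda>0$. Put $\gamma=1+2mA$ and $\Gamma=\gamma+m^2\sigma A$. Define $\eta\ge\lambda$, $a$ and $A^+$ by
\begin{equation}\label{scalars}
\Gamma\eta(\eta-\lambda)=A(\sigma+\lambda+m\sigma\lambda),\qquad a=\Gamma\eta+m\sigma A,\qquad A^+=A+a .
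\end{equation}
A \emph{trial} computes
\begin{equation}\label{trial}
\begin{aligned}
y&=(Ax+az)/A^+,\\
z^+&=\argmin_v\Big\{g(v)+\langle\nabla f(y),v\rangle+\frac m2\|v-y\|^2+\frac1{2\eta}\|v-z\|^2\Big\},\\
w&=(z-z^+)/\eta,\qquad x^+=y-\lambda w,\qquad p=x+\sigma(1+m\eta)w .
\end{aligned}
\end{equation}
As in \cite{CC}, this takes one gradient and one proximal step. By optimality, $w+m(y-z^+)-\nabla f(y)\in\partial g(z^+)$. Hence
\begin{equation}\label{cut}
l(v)=f(y)+\langle\nabla f(y),z^+-y\rangle+g(z^+)+\langle w+m(y-z^+),v-z^+\rangle
\end{equation}
satisfies $l(v)\le F(v)-D_f(v,y)$ for all $v$. In particular $l\le F$, whether or not the guess $m$ is valid.

\subsection*{Backtracking}
A \emph{cycle} is a sequence of trials with the same $m$, started from a state $(0,z_0,z_0)$. A trial with Lipschitz estimate $L$ uses
\begin{equation}\label{lambda}
\lambda=1/\max\{L-m,\,m\}.
\end{equation}
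If the preceding trial belongs to the same cycle and was accepted, we denote its data by $y^-,L^-,\lambda^-$ and take $\sigma=\lambda^-$. Our update rule will ensure $L<L^-$ in this case, so that $\sigma\le\lambda$. Otherwise we take $\sigma=0$. The trial is \emph{accepted} if
\begin{equation}\label{CB}
D_f(x^+,y)\le\frac L2\|x^+-y\|^2\quad\text{and, when }\sigma>0,\quad D_f(p,y^-)\le\frac{L^-}2\|p-y^-\|^2. \tag{CB}
\end{equation}
The state then becomes $(A^+,x^+,z^+)$. A rejected trial leaves it unchanged. Both inequalities are instances of the Bregman test of \cite{CC}, and neither needs a further gradient.

\section{A backtracking strategy for both curvature constants}\label{s4}

We first study one cycle. Number its accepted trials by $i=1,2,\dots$, and write $x_i,z_i,A_i$ for $x^+,z^+,A^+$. Set $A_0=0$, $\gamma_i=1+2mA_i$ and $\ell_k=A_k^{-1}\sum_{i\le k}a_il_i$. Lemma \ref{A2} splits the weight as $a_i=b_i+c_i$, where
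\[
b_i=A_{i-1}\sigma_i(1+m\eta_i)/\eta_i,\qquad c_i=A_i\lambda_i/\eta_i .
\]
Then \eqref{trial} gives
\begin{equation}\label{conv}
A_ix_i=A_{i-1}p_i+a_iz_i=A_{i-1}x_{i-1}+b_iz_{i-1}+c_iz_i .
\end{equation}
In particular, $x_i$ is a convex combination of $z_1,\dots,z_i$.

\begin{lemma}\label{energy}
If $D_f(p_i,y_i)\ge\frac m2\|p_i-y_i\|^2$ for all $i\le k$, then for every $v\in\X$
\begin{multline}\label{E}
A_k\Big(F(x_k)-\frac m2\|x_k-v\|^2\Big)+\frac{\gamma_k}2\|z_k-v\|^2\\
\le\frac12\|z_0-v\|^2+A_k\ell_k(v)+\frac m2\sum_{i\le k}a_i\|y_i-v\|^2 .
\end{multline}
\end{lemma}

\begin{proof}
Let $h=f-\frac m2\|\cdot\|^2$ and $\psi=g+\frac m2\|\cdot\|^2$. Let $h_i$ be the tangent of $h$ at $y_i$, and put
\[
Q_i=h_i+\frac{\|\cdot-y_i\|^2}{2\lambda_i},\qquad H_i=Q_i(x_i),\qquad d_i=z_i-z_{i-1}=-\eta_iw_i .
\]
The vector $s_i=w_i-\nabla h(y_i)$ belongs to $\partial\psi(z_i)$, and $\nabla Q_i(x_i)=-s_i$.

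By \eqref{CB} and \eqref{lambda}, $h(x_i)\le H_i$, and $h(p_i)\le Q_{i-1}(p_i)$ for $i\ge2$. When $\sigma_i=0$, the second inequality holds because $p_i=x_{i-1}$. The hypothesis says that $h_i(p_i)\le h(p_i)$. We expand $Q_{i-1}$ around $x_{i-1}$, use $A_{i-1}(p_i-x_{i-1})=-b_id_i$, and then use the $m$-strong convexity of $\psi$:
\begin{align*}
A_{i-1}h_i(p_i)&\le A_{i-1}H_{i-1}+b_i\langle s_{i-1},d_i\rangle+\frac{b_i(1+m\eta_i)}{2\eta_i}\|d_i\|^2\\
&\le A_{i-1}H_{i-1}+b_i\big(\psi(z_i)-\psi(z_{i-1})\big)+\frac{b_i}{2\eta_i}\|d_i\|^2 .
\end{align*}
Terms with a zero coefficient are omitted, which covers $i=1$. By \eqref{conv},
\[
A_iH_i=A_{i-1}h_i(p_i)+a_ih_i(z_i)+\frac{c_i}{2\eta_i}\|d_i\|^2 .
\]
Therefore
\[
A_iH_i+b_i\psi(z_{i-1})+c_i\psi(z_i)\le A_{i-1}H_{i-1}+a_i\Big[h_i(z_i)+\psi(z_i)+\frac{\|d_i\|^2}{2\eta_i}\Big].
\]
The bracket is the value at $z_i$ of the quadratic $l_i+\frac m2\|\cdot-y_i\|^2+\frac1{2\eta_i}\|\cdot-z_{i-1}\|^2$, whose gradient vanishes at $z_i$. So it equals
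\[
l_i(v)+\frac m2\|v-y_i\|^2+\frac{\|v-z_{i-1}\|^2}{2\eta_i}-\frac{1+m\eta_i}{2\eta_i}\|v-z_i\|^2 .
\]
Lemma \ref{A2} gives $a_i/\eta_i-mb_i=\gamma_{i-1}$ and $a_i/\eta_i+ma_i+mc_i=\gamma_i$. With the convex function $\psi_v=\psi-\frac m2\|\cdot-v\|^2$, we obtain
\begin{multline*}
A_iH_i+b_i\psi_v(z_{i-1})+c_i\psi_v(z_i)+\frac{\gamma_i}2\|z_i-v\|^2\\
\le A_{i-1}H_{i-1}+\frac{\gamma_{i-1}}2\|z_{i-1}-v\|^2+a_i\Big(l_i(v)+\frac m2\|y_i-v\|^2\Big).
\end{multline*}
Sum over $i\le k$. By \eqref{conv} and Jensen's inequality, the terms in $\psi_v$ add up to at least $A_k\psi_v(x_k)$. Since $H_k\ge h(x_k)$, \eqref{E} follows.
\end{proof}

\subsection{Update rule}
Fix $\eps\in(0,1/16]$ and set
\begin{equation}\label{const}
K=48/\sqrt\eps,\qquad B=3+\log K,\qquad\Theta=2B/\eps,\qquad W=5\Theta/\eps .
\end{equation}
The algorithm stores a pair $(\bar x,\bar\ell)$ with $\bar\ell\le F$. A cycle starts at $z_0=\bar x$, with radius $R=G_m(\bar x,\bar\ell)/m$ and with a \emph{clock} $t=0$. After each accepted trial, the guess $m$ is tested through
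\begin{equation}\label{CM}
\|z-z_0\|\le2R\qquad\text{and}\qquad G_m(\bar x,\bar\ell)\le Ke^{-(1-\eps)t}\,mR . \tag{CM}
\end{equation}
The essential point is that $K$ does not depend on any condition number. A change of $m$ therefore has a bounded cost and can be repeated indefinitely.

\begin{algorithm}[ht]
\caption{Backtracking on $L$ and on $\mu$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x^0\in\X$, guesses $0<m_1\le L_1$, and $\eps\in(0,1/16]$.
\State $\bar x=\prox_{g/L_1}(x^0-\nabla f(x^0)/L_1)$, \ $\bar\ell=F(\bar x)-D_f(\bar x,x^0)+L_1\langle x^0-\bar x,\cdot-\bar x\rangle$.
\For{$n\ge1$}
\State Set $m=m_n$, $L=L_n$ and, by default, $m_{n+1}=m$.
\If{$n=1$ or $m_n\ne m_{n-1}$} \Comment{new cycle}
\State $A=t=\sigma=0$, \ $x=z=z_0=\bar x$, \ $\ell=\bar\ell$, \ $R=G_m(\bar x,\bar\ell)/m$.
\EndIf
\State Compute $\lambda$ by \eqref{lambda} and a trial by \eqref{scalars}--\eqref{cut}.
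\If{\eqref{CB} fails}
\State $L_{n+1}=L/(1-\eps)^2$, \ $\sigma\gets0$.
\Else
\State $L_{n+1}=L/(1+\eps^2)^2$, \ $t\gets t+\arsinh\sqrt{m(\lambda+\sigma)/2}$, \ then $\sigma\gets\lambda$.
\State $\ell\gets(A\ell+al)/A^+$, \ then $(A,x,z)\gets(A^+,x^+,z^+)$.
\State If $G_m(x,\ell)<G_m(\bar x,\bar\ell)$, set $(\bar x,\bar\ell)\gets(x,\ell)$.
\State If \eqref{CM} fails, set $m_{n+1}=e^{-\eps}m$.
\State If \eqref{CM} holds and $t\ge\Theta$, set $m_{n+1}=e^{\eps}m$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\bar x^n$ be the stored point after trial $n$, and let $\G_n$ be the residual $G_{m_n}$ of the stored pair at that time. The initial values, computed with $m_1$, are $\bar x^0$ and $\G_0$. Let $\tau_n\in[0,1]$ be the clock increment at trial $n$, which is zero if the trial is rejected. Put
\[
T_N=\sum_{n\le N}\tau_n,\qquad\nu_n=\sqrt{\min\{m_n/L_n,\,1/2\}}.
\]
By \eqref{lambda}, $\nu_n^2=m\lambda/(1+m\lambda)$. Since $\arsinh s\ge s/\sqrt{1+s^2}$, an accepted trial satisfies
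\begin{equation}\label{tau}
\tau_n\ge\nu_n/\sqrt2,\qquad\text{and also}\qquad\tau_n\ge\nu_{n-1}\ \text{ if it used }\sigma>0 .
\end{equation}
The clock of a cycle never exceeds $\Theta+1$.

We now define the local moduli, which are used only in the analysis. The \emph{secant modulus} $\hat\mu_n\in[0,+\infty]$ is the supremum of the numbers $s$ such that $D_f(u,v)\ge\frac s2\|u-v\|^2$ for the following pairs $(u,v)$:
\[
(\bar x^{n-1},x^*)\qquad\text{and, if trial $n$ is accepted,}\qquad(x^+,x^*),\quad(x^*,y),\quad(p,y).
\]
We also set $\hat\mu_0=m_1$. An index $i\in\{0,\dots,n\}$ is \emph{recent at time $n$} if
\begin{equation}\label{recent}
\sum_{\substack{i<j<n\\ j\text{ accepted}}}\sqrt{\frac{\hat\mu_i}{\max\{L_j,L_n\}}}\le W .
\end{equation}
Finally, let
\begin{equation}\label{mun}
\mu_n=\min\{\hat\mu_i:\ i\text{ recent at time }n\},\qquad q_n=\min\Big\{\frac{\mu_n}{L_n},\frac12\Big\},\qquad\underline\mu_n=\min_{0\le i\le n}\hat\mu_i .
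\end{equation}

The next lemma shows that $m$ is decreased only when a smaller modulus has actually been met.

\begin{lemma}\label{pass}
If \eqref{CM} fails in a cycle, then $\hat\mu_n<m$ for some trial $n$ of that cycle.
\end{lemma}

\begin{proof}
Suppose that $\hat\mu_n\ge m$ for all trials of the cycle up to its $k$-th accepted one. We verify \eqref{CM} after that trial. By \eqref{growth} and Lemma \ref{A1}, $\|z_0-x^*\|\le R$. For $i\le k$ we have
\[
l_i(x^*)+\frac m2\|y_i-x^*\|^2\le F^*\le F(x_i)-\frac m2\|x_i-x^*\|^2 .
\]
Hence \eqref{E} with $v=x^*$ gives $\|z_i-x^*\|\le R/\sqrt{\gamma_i}$. This proves the first half of \eqref{CM}.

Since $\gamma_j\le7\gamma_{j-1}$ by Lemma \ref{A2}, we have $2ma_j/\sqrt{\gamma_{j-1}}\le4(\sqrt{\gamma_j}-\sqrt{\gamma_{j-1}})$. By \eqref{conv} and the definition of $y_i$,
\[
\max\{\|x_i-x^*\|,\|y_i-x^*\|\}\le\frac R{A_i}\sum_{j\le i}\frac{a_j}{\sqrt{\gamma_{j-1}}}\le\frac{4R}{\sqrt{\gamma_i}} .
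\]
Write $\gamma=\gamma_k$. Using $2ma_i=\gamma_i-\gamma_{i-1}$ and comparing sums with integrals, we get
\begin{equation}\label{sums}
m\sum_{i\le k}a_i\|y_i-x^*\|\le4R(\sqrt\gamma-1),\qquad\frac m2\sum_{i\le k}a_i\|y_i-x^*\|^2\le4R^2\log\gamma .
\end{equation}

Lemma \ref{A2}(c) gives $\sqrt\gamma\ge\cosh t$. If $\gamma<2$, then $t<1$, and \eqref{CM} holds because the stored residual is at most $mR$. So assume $\gamma\ge2$, which implies $1/A_k\le4m/\gamma$.

The two sides of \eqref{E} are quadratics in $v$ with the same Hessian $(1+mA_k)\mathrm{Id}$. Their difference is affine and has a sign, so it is constant. Equating gradients at $x^*$ gives
\[
A_k\nabla\ell_k=\gamma(x^*-z_k)-mA_k(x^*-x_k)-(x^*-z_0)-m\sum_{i\le k}a_i(x^*-y_i).
\]
The right-hand side has norm at most $7R\sqrt\gamma$, so $\|\nabla\ell_k\|\le28mR/\sqrt\gamma$. Moreover, \eqref{E} and \eqref{sums} give $F(x_k)-\ell_k(x^*)\le(10+16\log\gamma)mR^2/\gamma$. It follows that
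\[
F(x_k)-\ell_k(x_k)\le(122+16\log\gamma)\,mR^2/\gamma .
\]
With $\log\gamma\le\gamma^\eps/\eps$, $\eps\le1/16$ and $\sqrt\gamma\ge e^t/2$, we conclude that
\[
G_m(x_k,\ell_k)\le\frac{72+6\sqrt{\log\gamma}}{\sqrt\gamma}\,mR\le\frac{24}{\sqrt\eps}\,\gamma^{-(1-\eps)/2}mR\le Ke^{-(1-\eps)t}mR .
\]
The stored residual is no larger.
\end{proof}

Consequently, the guess keeps up with the recent moduli, however irregular they are.

\begin{lemma}\label{track}
For every $n\ge1$, we have $m_n\ge e^{-\eps}\underline\mu_n$ and $\nu_n\ge e^{-\eps/2}\sqrt{q_n}$.
\end{lemma}

\begin{proof}
If $m$ has not been decreased before trial $n$, take $i=0$. Otherwise, consider the last earlier cycle which ended with a decrease, and take a trial $i$ in it as given by Lemma \ref{pass}. Let $m^{(0)}$ be the guess in that cycle, or $m_1$ if $i=0$. Let $m^{(1)},m^{(2)},\dots$ be the guesses in the following cycles, up to the one containing $n$. Every change after the first is an increase, so
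\[
e^{(k-2)\eps}\hat\mu_i\le m^{(k)}\le e^\eps m_n\quad\text{for all }k,\qquad\text{and}\qquad\hat\mu_i\le e^\eps m_n .
\]
This proves the first claim.

The second claim is trivial if $m_n\ge L_n/2$. If $m_n<L_n/2$, it suffices to show that $i$ is recent. In this case $m^{(k)}\le L_n$. By \eqref{tau}, an accepted trial $j$ made with the guess $m^{(k)}$ has $2\tau_j\ge(m^{(k)}/\max\{L_j,L_n\})^{1/2}$. Hence the sum in \eqref{recent} is at most
\[
2(\Theta+1)\sum_{k\ge0}e^{-(k-2)\eps/2}=\frac{2(\Theta+1)e^\eps}{1-e^{-\eps/2}}\le W.\qedhere
\]
\end{proof}

We next account for the rejected trials. Let $J_N$ be the number of cycles started during the first $N$ trials.

\begin{lemma}\label{clock}
For every $N\ge1$, we have $T_N+2J_N\ge(1-2\eps)\sum_{n\le N}\nu_n-2/\eps$.
\end{lemma}

\begin{proof}
Let $S=\sum_{n\le N}\nu_n$, and let $S'$ be the part of this sum due to rejected trials. The function $\Pi(\omega)=\int_0^\omega\min\{1,1/(\sqrt2s)\}\,ds$ is non-negative, increasing and concave. With $\omega_n=\sqrt{m_n/L_n}$, concavity gives
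\[
\Pi(\theta\omega_n)\le\Pi(\omega_n)+(\theta-1)\nu_n\qquad\text{for all }\theta>0 .
\]
So the update of $L$ raises $\Pi$ by at most $\eps^2\nu_n$ after an acceptance, and lowers it by at least $\eps\nu_n$ after a rejection. An increase of $m$ raises it by at most $(e^{\eps/2}-1)/\sqrt2\le\eps/2$. Since $\Pi(\omega_1)\le1$, we get
\[
S'\le1/\eps+\eps S+J_N/2 .
\]

At most $J_N$ of the trials $1,\dots,N$ have no successor among them in the same cycle. Any other accepted trial $n$ is followed either by a rejection, and then $\nu_n\le\nu_{n+1}$, or by an acceptance, and then $\nu_n\le\tau_{n+1}$ by \eqref{tau}. Hence $S-S'\le J_N+S'+T_N$, and the claim follows.
\end{proof}

\subsection{Convergence rates}
We can now prove the main result.

\begin{theorem}[Convergence rates]\label{main}
Let $N\ge1$ and assume $\underline\mu_N>0$. After $N$ trials, accepted or not, Algorithm \ref{alg} satisfies
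\begin{equation}\label{rate}
F(\bar x^N)-F^*\le C_\eps\Big(\frac{m_1}{\underline\mu_N}\Big)^{\Theta}\,\frac{\G_0^2}{\underline\mu_N}\,\exp\big(-(2-9\eps)N\sqrt{\bar q_N}\big),
\end{equation}
where $C_\eps=e^{4/\eps+4B}$ and, with the local moduli \eqref{mun},
\[
\sqrt{\bar q_N}=\frac1N\sum_{n=1}^N\sqrt{\min\Big\{\frac{\mu_n}{L_n},\frac12\Big\}} .
\]
If $\nabla f$ is $L_f$-Lipschitz, then $L_n\le\max\{L_1,L_f/(1-\eps)^2\}$ for all $n$.
\end{theorem}

\begin{proof}
Let $J^+$ and $J^-$ count the increases and the decreases in $m_1,\dots,m_N$. Then $J^+\le T_N/\Theta$ and $J^--J^+=\eps^{-1}\log(m_1/m_N)$. Hence
\begin{equation}\label{J}
J_N\le1+2T_N/\Theta+\eps^{-1}\log(m_1/m_N).
\end{equation}

Within a cycle the stored residual does not increase, and \eqref{CM} holds after every accepted trial except possibly the last. A cycle, complete or not, whose clock has reached $t$ has therefore multiplied the residual by at most $Ke^{-(1-\eps)(t-1)}$. A change of $m$ multiplies it by at most $e^{\eps/2}$. Since $1+\log K=B-2$, we obtain
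\begin{equation}\label{resid}
\G_N\le\G_0\,e^{(B-2)J_N-(1-\eps)T_N}\le\G_0\,e^B\Big(\frac{m_1}{m_N}\Big)^{B/\eps}e^{-2J_N-(1-2\eps)T_N},
\end{equation}
where the second step uses \eqref{J} and $\Theta=2B/\eps$.

By Lemmas \ref{clock} and \ref{track},
\[
2J_N+(1-2\eps)T_N\ge(1-2\eps)^2e^{-\eps/2}N\sqrt{\bar q_N}-\frac2\eps\ge\Big(1-\frac{9\eps}2\Big)N\sqrt{\bar q_N}-\frac2\eps ,
\]
and $(m_1/m_N)^{B/\eps}\le e^B(m_1/\underline\mu_N)^{B/\eps}$.

Now let $m'=e^{-\eps}\underline\mu_N$, so that $m'\le\min\{m_N,\hat\mu_N\}$. The point $\bar x^N$ is either $\bar x^{N-1}$ or the point $x^+$ of an accepted trial $N$. In both cases \eqref{growth} allows us to apply Lemma \ref{A1} with $m'$, which gives
\[
F(\bar x^N)-F^*\le\frac{\G_N^2}{2m'}\le\frac{\G_N^2}{\underline\mu_N}.
\]
Combining these estimates proves \eqref{rate}. For the last assertion, note that a trial with $L_n\ge L_f$ satisfies \eqref{CB}.
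\end{proof}

\subsection*{Remark (Comparison with Theorem \ref{old})}
Suppose that a global modulus $\mu>0$ is known, as in \cite{CC}, and take $m_1=\mu$. Then $\underline\mu_N=\mu$, the factor $(m_1/\underline\mu_N)^\Theta$ equals one, and $\mu_n\ge\mu$ for every $n$. For an ill-conditioned problem and the same sequence of Lipschitz estimates, the exponent of Theorem \ref{old} is thus multiplied by about $2-9\eps$, and its $n$-th term by the further factor $\sqrt{\mu_n/\mu}$. If $\mu$ is unknown, overestimating it costs only a prefactor independent of $N$.

\subsection*{Remark (Vanishing moduli)}
The residual bound \eqref{resid} holds for every convex differentiable $f$, whereas \eqref{rate} says nothing once a secant modulus vanishes. If $\nabla f$ is Lipschitz, one can keep an $O(1/N^2)$ guarantee by spending a fraction $\eps$ of the gradients on an independent run of FISTA.

\section{Optimality of the averaged rate}\label{s5}

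Theorem \ref{main} is expressed in terms of the trajectory. We now derive an a priori bound and show that it is sharp.

Let $\mu(\cdot)$ be non-increasing and $L(\cdot)$ non-decreasing on $(0,\infty)$, with $\mu_\infty=\inf\mu>0$ and $L_\infty=\sup L<\infty$. Put
\[
\kappa(r)=\frac{L(r)}{\mu(r)},\qquad\bk=\frac{L_\infty}{\mu_\infty},\qquad I(\delta)=\int_\delta^1\sqrt{\kappa(r)}\,\frac{dr}r\quad(0<\delta<1).
\]
Let $\mathcal P$ be the class of problems \eqref{prob} with $\|x^0-x^*\|\le1$ such that, on every ball $\Ball(x^*,r)$, the function $f$ is $\mu(r)$-strongly convex and $\nabla f$ is $L(r)$-Lipschitz.

We call an algorithm a \emph{span method} if, when $g=0$, its gradient queries and its output lie in $x^0$ plus the span of the gradients already computed. Algorithm \ref{alg} and the algorithm of \cite{CC} are span methods.

\begin{theorem}\label{minimax}
Let $\eps\in(0,1/16]$ and assume $\kappa(r)\ge\eps^{-2}$ for all $r$. There are an absolute constant $C$ and a constant $C'_\eps$, depending only on $\eps$, with the following properties.
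\begin{enumerate}
\item[(i)] If $\mu_\infty\le m_1\le L_1\le L_\infty$, then on every problem in $\mathcal P$ Algorithm \ref{alg} achieves $\|\bar x^N-x^*\|\le\delta$ for all
\[
N\ge(1+C\eps)I(\delta)+C'_\eps\sqrt{\bk}\log\bk .
\]
\item[(ii)] Suppose that a span method, which may know both profiles, returns a point within $\delta$ of $x^*$ after $N$ gradients on every problem in $\mathcal P$. Then
\[
N\ge(1-C\eps)I(\delta)-3\sqrt{\bk}\log\bk .
\]
\end{enumerate}
\end{theorem}

The condition in (i) needs no prior knowledge: it is met by $m_1=L_1=2D_f(v,x^0)/\|v-x^0\|^2$ for any $v\ne x^0$. In both proofs we rescale $F$ so that $\mu_\infty=1$ and $L_\infty=\bk\ge\eps^{-2}\ge256$.

\subsection{The upper bound}
\begin{proof}[Proof of Theorem \ref{minimax}(i)]
By Lemma \ref{track} and Theorem \ref{main}, $m_n\ge e^{-\eps}$ and $L_n\le2\bk$. Non-expansiveness of the proximal map gives $\|\bar x^0-x^0\|\le2+\bk$, so $\G_0\le3\bk\cdot(2+\bk)$. Thus \eqref{resid} yields $\G_n\le\bk^{O_\eps(1)}e^{-(1-2\eps)T_n}$.

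\emph{Step 1: localisation.} Consider a cycle and let $r=\|z_0-x^*\|+2R$. By Lemma \ref{A1}, $r$ is at most six times the residual at the start of the cycle. By \eqref{CM} and \eqref{conv}, each trial of the cycle has $x,z,y\in\Ball(x^*,r)$. In the notation of Lemma \ref{energy},
\[
z^+=\prox_{\eta\psi}(z-\eta\nabla h(y)),\qquad x^*=\prox_{\eta\psi}(x^*-\eta\nabla h(x^*)).
\]
Hence $\|z-z^+\|\le2r+\eta(\bk+m)r$. Since $\lambda\le\eta$ and $\lambda\le1/m\le2$, this gives $\lambda\|w\|\le(3+2\bk)r$. As $m\eta\le2$ by Lemma \ref{A2}, both $x^+$ and $p$ lie in $\Ball(x^*,7\bk r)$.

A cycle advances $T_n$ by at most $\Theta+1$. So there is $E\ge1$ with $\log E=O_\eps(\log\bk)$ such that all the points of the cycle containing trial $n$ lie in $\Ball(x^*,\rho_n)$, where
\[
\rho_n=Ee^{-(1-2\eps)T_n}.
\]
These radii are non-increasing. By \eqref{CB} and Lemma \ref{pass},
\begin{equation}\label{onlyif}
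\text{trial $n$ rejected}\ \Rightarrow\ L_n<L(\rho_n),\qquad m_{n+1}<m_n\ \Rightarrow\ m_n>\mu(\rho_n).
\end{equation}

\emph{Step 2: the estimates are rarely too cautious.} Call trial $n$ \emph{late} if $L_{n+1}\ge L(\rho_n)/(1-\eps)^2$. By \eqref{onlyif}, such a trial is accepted and no later estimate exceeds $L_{n+1}$. Each late trial thus lowers the estimate permanently by the factor $(1+\eps^2)^2$, within $[1,2\bk]$. So there are $O_\eps(\log\bk)$ late trials.

Call a complete cycle with last trial $n$ \emph{late} if $m_{n+1}\le e^{-\eps}\mu(\rho_n)$. By \eqref{onlyif}, it ends with an increase and no later guess is below $m_{n+1}$. These guesses lie in $[e^{-\eps},\bk]$, so there are $O_\eps(\log\bk)$ late cycles. By \eqref{tau}, every accepted trial has $\tau_n\ge1/(3\sqrt{\bk})$. Each cycle therefore contains $O_\eps(\sqrt{\bk})$ accepted trials.

\emph{Step 3: counting.} Since $L_{N+1}/L_1\le2\bk$, at most $\eps N+O_\eps(\log\bk)$ of the first $N$ trials are rejected. By \eqref{J}, the same bound holds for $J_N$. A trial uses $\sigma=0$ only after a rejection or at the start of a cycle.

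Call a trial \emph{good} if it is accepted with $\sigma>0$, is not late, and belongs to a cycle which is complete by time $N$ and not late. All but $3\eps N+O_\eps(\sqrt{\bk}\log\bk)$ of the first $N$ trials are good. A good trial has $L_n\le(1+O(\eps))L(\rho_n)$ and $m_n\ge e^{-2\eps}\mu(\rho_n)$. By \eqref{tau} it also has $\tau_n\ge\nu_n/(1+\eps^2)$. Hence $1\le(1+O(\eps))\tau_n\sqrt{\kappa(\rho_n)}$. Since $\kappa(\cdot)$ is non-decreasing, the number of good trials is at most
\[
(1+O(\eps))\sum_{n\le N}\tau_n\sqrt{\kappa(\rho_n)}\le(1+O(\eps))\int_{\rho_N}^E\sqrt{\kappa(r)}\,\frac{dr}r .
\]
If $\|\bar x^N-x^*\|>\delta$, then $\rho_N>\delta$, and the integral is at most $I(\delta)+\sqrt{\bk}\log E$. Solving for $N$ proves (i).
\end{proof}

\subsection{A worst-case example}
\begin{proof}[Proof of Theorem \ref{minimax}(ii)]
Let $d=N+1$, $\X=\R^d$, $x^0=0$, $g=0$ and $V_k=\operatorname{span}\{e_1,\dots,e_k\}$.

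\emph{Step 1: the parameters.} Set $r_0=1$ and $\rho_i=r_{i-1}/\bk^3$. For $i=1,\dots,d$, define positive numbers recursively by
\begin{gather*}
\alpha_i=(1+\eps^2)\mu(\rho_i),\qquad\frac1{\lambda_i}=(1-3\eps^2)L(\rho_i),\qquad\omega_i^2=\frac{\alpha_i\lambda_i}{1+\alpha_i\lambda_i},\\
r_i^2=\frac{(1-\omega_i)^2}{1+1/\bk}\,r_{i-1}^2,\qquad\alpha_i\xi_i^2=(1-\omega_i^2)\,\omega_i\,r_{i-1}^2,\qquad\beta_i=\frac{\alpha_i\xi_i}{\omega_i}.
\end{gather*}
The assumption on $\kappa(\cdot)$ gives $\sup\mu\le\eps^2\inf L$ and
\begin{equation}\label{omega}
(1-4\eps^2)\kappa(\rho_i)\le\omega_i^{-2}\le\kappa(\rho_i),\qquad\text{so that}\qquad\bk^{-1/2}\le\omega_i\le2\eps .
\end{equation}
We also have
\[
1\le\alpha_i\le\bk,\qquad1/\bk\le\lambda_1\le\dots\le\lambda_d\le1,\qquad r_i\ge r_{i-1}/2,\qquad\xi_i\ge r_{i-1}/\bk=\bk^2\rho_i .
\]
Since $\omega_i(2-\omega_i)r_{i-1}^2=r_{i-1}^2-(1+1/\bk)r_i^2$, summation gives
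\begin{equation}\label{tele}
\sum_{i\ge j}\alpha_i\xi_i^2\le\sum_{i\ge j}\omega_i(2-\omega_i)r_{i-1}^2\le r_{j-1}^2-r_j^2/\bk .
\end{equation}
In particular, $\xi=(\xi_1,\dots,\xi_d)$ has norm at most $1$.

\emph{Step 2: the function.} The mean of $\mu(\cdot)$ on $(0,\xi_i)$ is at most $\mu(\rho_i)+\bk\rho_i/\xi_i\le\alpha_i$. So there is $\chi_i\in[0,\alpha_i]$ such that a function $\theta_i$ with
\[
\theta_i'(s)=\int_0^s\big(\mu(|u-\xi_i|)+\chi_i\big)\,du
\]
satisfies $\theta_i'(\xi_i)=\alpha_i\xi_i$. On $\Ball(\xi,r)$, the sum $\sum_i\theta_i(x_i)$ is $\mu(r)$-strongly convex. Its gradient has Lipschitz constant at most $3\sup\mu\le3\eps^2L(r)$.

Define vectors and affine functions by
\begin{gather*}
u_j=-\sum_{i<j}\alpha_i\xi_ie_i-\beta_je_j\quad(j\le d),\qquad u_{d+1}=-\sum_{i\le d}\alpha_i\xi_ie_i,\\
M_j(v)=\langle u_j,v\rangle+\pi_j,\qquad\pi_j=\sum_{i=j}^d\lambda_i\beta_i(\beta_i-\alpha_i\xi_i)\qquad(j\le d+1).
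\end{gather*}
With $M=\max_jM_j$ and $\Lambda=\operatorname{diag}(\lambda_i)$, let
\[
h(x)=\min_v\Big\{M(v)+\frac12\langle\Lambda^{-1}(x-v),x-v\rangle\Big\},\qquad f(x)=h(x)+\sum_i\theta_i(x_i).
\]
The Moreau envelope $h$ is convex and differentiable, and $u=\nabla h(x)$ if and only if $u\in\partial M(x-\Lambda u)$. The map $v(x)=x-\Lambda\nabla h(x)$ is non-expansive in the $\Lambda^{-1}$-norm, so it is $\sqrt{\bk}$-Lipschitz.

\emph{Step 3: the minimiser is $\xi$.} Let $v^*=\xi-\Lambda u_{d+1}$, so that $v_i^*=\xi_i/(1-\omega_i^2)$. The definitions give
\[
\beta_iv_i^*=r_{i-1}^2,\qquad\alpha_i\xi_iv_i^*=\omega_ir_{i-1}^2,\qquad\lambda_i\beta_i(\beta_i-\alpha_i\xi_i)=\omega_i(1-\omega_i)r_{i-1}^2 .
\]
For $j\le d$, \eqref{tele} then yields
\begin{equation}\label{gap}
M_{d+1}(v^*)-M_j(v^*)=r_{j-1}^2-\sum_{i\ge j}\omega_i(2-\omega_i)r_{i-1}^2\ge r_j^2/\bk .
\end{equation}
Thus $\nabla h(\xi)=u_{d+1}$ and $\nabla f(\xi)=0$.

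\emph{Step 4: the problem belongs to $\mathcal P$.} By \eqref{omega} and \eqref{tele},
\[
\|u_j-u_{d+1}\|^2\le\beta_j^2+\sum_{i>j}\alpha_i^2\xi_i^2\le\bk^2r_{j-1}^2 .
\]
If $\|x-\xi\|\le\rho_j$, then $M_{d+1}-M_j$ changes by at most $\bk^{-3/2}r_{j-1}^2<r_j^2/\bk$ between $v^*$ and $v(x)$. By \eqref{gap}, the piece $M_j$ is then inactive at $v(x)$.

Fix $r>0$, and let $k$ be the number of indices $j\le d$ with $\rho_j\ge r$. On $\Ball(\xi,r)$, the gradient $\nabla h$ lies in $\operatorname{conv}\{u_{k+1},\dots,u_{d+1}\}$, so its first $k$ coordinates are constant. If $k=d$, it is constant. If $k<d$, monotonicity of $\partial M$ gives, for $x,x'$ in the ball and $\zeta=\nabla h(x)-\nabla h(x')$,
\[
\langle\zeta,x-x'\rangle\ge\langle\Lambda\zeta,\zeta\rangle\ge\lambda_{k+1}\|\zeta\|^2 .
\]
Since $\rho_{k+1}<r$, we have $1/\lambda_{k+1}\le(1-3\eps^2)L(r)$. Together with Step 2, this shows that $f$ has the required profiles.

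\emph{Step 5: each gradient reveals one coordinate.} Let $x\in V_k$ with $k<d$. Let $u$ be the gradient at $x$ of the envelope built from $M_1,\dots,M_{k+1}$ only, and let $v=x-\Lambda u$. Since $u\in\operatorname{conv}\{u_1,\dots,u_{k+1}\}$, we have $u,v\in V_{k+1}$ and $0\le v_{k+1}\le\lambda_{k+1}\beta_{k+1}$. For $j>k+1$,
\[
M_j(v)-M_{k+1}(v)=(\beta_{k+1}-\alpha_{k+1}\xi_{k+1})v_{k+1}+\pi_j-\pi_{k+1}\le\pi_j-\pi_{k+2}\le0 .
\]
Hence $u\in\partial M(v)$, that is, $u=\nabla h(x)$. As $\theta_i'(0)=0$, we conclude that $\nabla f(x)\in V_{k+1}$.

The output of a span method after $N$ gradients therefore lies in $V_N$. This forces $\delta\ge\xi_{N+1}\ge\rho_{N+1}$. By \eqref{omega}, $\log(r_{i-1}/r_i)\le\omega_i+2\omega_i^2$, and so
\[
\int_{\rho_{i+1}}^{\rho_i}\sqrt{\kappa(r)}\,\frac{dr}r\le\frac{1+2\omega_i}{\sqrt{1-4\eps^2}}\le1+O(\eps).
\]
Summing over $i\le N$ and using $\rho_1=\bk^{-3}$ gives $I(\delta)\le(1+O(\eps))N+3\sqrt{\bk}\log\bk$, which proves (ii).
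\end{proof}

\subsection*{Remark}
The two bounds agree up to a factor $1+O(\eps)$ once $I(\delta)$ dominates the additive term. For constant profiles, (ii) recovers the leading term of the bound in \cite{DT}, and shows that $2-9\eps$ in \eqref{rate} cannot be replaced by a number larger than $2$. If $L$ is constant and $\mu(r)=\mu_0\gg\mu_\infty$ for small $r$, then $I(\delta)\sim\sqrt{L/\mu_0}\,\log(1/\delta)$ as $\delta\to0$. The best guarantee in terms of the global constants is asymptotically larger by a factor of about $\sqrt{\mu_0/\mu_\infty}$.

\section{Conclusions and outlook}\label{s6}

The averaging principle of \cite{CC} extends from the Lipschitz constant to the strong convexity modulus. Both can be found by backtracking while losing an arbitrarily small fraction of the optimal exponent. The resulting joint average gives the true complexity for monotone curvature profiles.

Three questions remain open. Our memory length $W$ is of order $\eps^{-2}\log(1/\eps)$, and we do not know the best trade-off between memory and loss in the exponent. We also do not know the sharp constant when the secant moduli are replaced by the weaker growth moduli of \cite{KVDG}. Finally, a restart-free variant with moderate constants would be needed to make the local rate visible in computations.

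\appendix
\section{Some useful lemmas}

The first lemma converts a residual into an error bound.

\begin{lemma}\label{A1}
Let $x\in\operatorname{dom}g$, let $\ell\le F$ be continuous and affine, and let $m>0$ satisfy $F(x)-F^*\ge\frac m2\|x-x^*\|^2$. Then
\[
m\|x-x^*\|\le\sqrt{2m(F(x)-F^*)}\le G_m(x,\ell).
\]
\end{lemma}

\begin{proof}
The first inequality is the hypothesis. Call the middle term $s$. Since $F^*\ge\ell(x)-\|\nabla\ell\|\,s/m$, we have $s^2\le2m(F(x)-\ell(x))+2\|\nabla\ell\|s$. This implies $s\le G_m(x,\ell)$.
\end{proof}

The second collects the properties of the parameters in \eqref{scalars}.

\begin{lemma}\label{A2}
Let $b=A\sigma(1+m\eta)/\eta$, $c=A^+\lambda/\eta$ and $\gamma^+=1+2mA^+$. Then:
\begin{enumerate}
\item[(a)] $a=b+c$ and $a/\eta=\gamma+mb$;
\item[(b)] $m\eta\le2$ and $\gamma^+\le7\gamma$;
\item[(c)] $\arcosh\sqrt{\gamma^+}-\arcosh\sqrt\gamma\ge\arsinh\sqrt{m(\lambda+\sigma)/2}$.
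\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{scalars}, $\lambda A^++\sigma A=\Gamma\eta^2$. Hence $b+c=\Gamma\eta+m\sigma A=a$, and $a/\eta=\Gamma+m\sigma A/\eta=\gamma+mb$. This is (a).

Since $mA\le\Gamma/2$ and $m\sigma\le m\lambda\le1$, \eqref{scalars} gives $m\eta(m\eta-1)\le3/2$, so $m\eta\le2$. Now put
\[
P=m^2\lambda A^+=\frac{m\lambda}2(\gamma^+-1),\qquad U=m^2\sigma A=\frac{m\sigma}2(\gamma-1).
\]
Then $(ma-U)^2=(m\Gamma\eta)^2=(\gamma+U)(P+U)$. With $2ma=\gamma^+-\gamma$, this becomes
\begin{equation}\label{sym}
(\gamma^+-\gamma)^2=4(\gamma P+\gamma^+U+PU).
\end{equation}
The right-hand side is at most $5\gamma\gamma^+$, which gives $\gamma^+\le7\gamma$. This is (b).

For (c), let $X=\sqrt{\gamma(\gamma^+-1)}$ and $Y=\sqrt{\gamma^+(\gamma-1)}$. Then $X^2-Y^2=\gamma^+-\gamma>0$, and $X-Y$ is the hyperbolic sine of the left-hand side of (c). By \eqref{sym} and $\lambda\ge\sigma$,
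\[
(X^2-Y^2)^2\ge2m(\lambda X^2+\sigma Y^2)\ge m(\lambda+\sigma)(X^2+Y^2)\ge\frac{m(\lambda+\sigma)}2(X+Y)^2 .
\]
Dividing by $(X+Y)^2$ proves (c).
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACDLR} J.-F. Aujol, L. Calatroni, C. Dossal, H. Labarri\`ere and A. Rondepierre, \emph{Parameter-free FISTA by adaptive restart and backtracking}, SIAM J. Optim. 34 (2024), 3259--3285.
\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci. 2 (2009), 183--202.
\bibitem{CC} L. Calatroni and A. Chambolle, \emph{Backtracking strategies for accelerated descent methods with smooth composite objectives}, SIAM J. Optim. 29 (2019), 1772--1798; arXiv:1709.09004.
\bibitem{CP} A. Chambolle and T. Pock, \emph{An introduction to continuous optimization for imaging}, Acta Numer. 25 (2016), 161--319.
\bibitem{DT} Y. Drori and A. Taylor, \emph{On the oracle complexity of smooth strongly convex minimization}, J. Complexity 68 (2022); arXiv:2101.09740.
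\bibitem{KVDG} I. Kuruzov, A. Vyguzov, I. Dorofeev and A. Gasnikov, \emph{Universal restart-free proximal acceleration with upper and lower curvature adaptation}, arXiv:2611.41731 (2026).
\bibitem{Nes13} Y. Nesterov, \emph{Gradient methods for minimizing composite functions}, Math. Program. 140 (2013), 125--161.
\bibitem{PR} C. Park and E. K. Ryu, \emph{Optimal first-order algorithms as a function of inequalities}, J. Mach. Learn. Res. 25 (2024).
\bibitem{SGB} K. Scheinberg, D. Goldfarb and X. Bai, \emph{Fast first-order methods for composite convex optimization with backtracking}, Found. Comput. Math. 14 (2014), 389--417.
\bibitem{TD} A. Taylor and Y. Drori, \emph{An optimal gradient method for smooth strongly convex minimization}, Math. Program. 199 (2023), 557--594.
\bibitem{UBDT} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor, \emph{An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit}, arXiv:2605.22929 (2026).
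\bibitem{Ush} K. Ushiyama, \emph{A $\sqrt2$-accelerated FISTA for composite strongly convex problems}, arXiv:2509.09295 (2025).
\bibitem{VFL} B. Van Scoy, R. A. Freeman and K. M. Lynch, \emph{The fastest known globally convergent first-order method for minimizing strongly convex functions}, IEEE Control Syst. Lett. 2 (2018), 49--54.
\end{thebibliography}

\end{document}
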